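# Optimal Mechanisms for Voluntary Information Sharing in a Gaussian Cournot Oligopoly

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that pools the demand signals of competing suppliers must first persuade them to join. Liu and Rahimian (2026) showed that adding enough noise to every report achieves this when the platform has a signal of its own. We keep their market: linear Cournot competition, symmetric Gaussian signals, verifiable reports, no transfers, and no messages to non-members. We solve the platform's problem over all mechanisms, including private and non-Gaussian ones. Surplus is maximized by private forecasts whose noise terms sum to zero. The optimum has a closed form when full participation must be an equilibrium, and an explicit recursion when joining must be dominant. With three or more firms, surplus-improving sharing is an equilibrium at every signal precision, even without a platform signal. Suppose further that signal noise variance exceeds $(1+\sqrt5)/2$ times the demand variance. Then, as the market grows, the optimal equilibrium mechanism captures more than 93% of the first-best gain from sharing, while no common level of report noise that sustains participation captures a positive share.

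**Key words:** information sharing, oligopoly competition, mechanism design, information design, privacy noise

## 1. Introduction

Suppliers who sell in one market each see a small part of its demand. A platform can combine these observations into a better forecast and so raise total surplus. But a common forecast makes all firms expand and contract together, and a supplier may earn more by staying out.

Liu and Rahimian (2026), henceforth LR, address this problem with privacy noise. Their platform perturbs each report with independent noise of variance $m$ and gives all members the resulting posterior mean. Their central result (Proposition 4.7) is that a large enough $m$ sustains full participation, provided the platform holds an external signal. This leaves open whether that signal is needed under other mechanisms, and how much surplus voluntary participation must cost. We answer both questions by optimizing over every rule that sends messages to members.

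We obtain four results. First, with symmetric firms, we find the highest surplus at which full participation is an equilibrium (Theorem 4.4). An optimal mechanism sends each firm a private forecast, with noise terms that cancel across firms. If a firm leaves, the others receive the exact pooled forecast. Every LR mechanism with positive noise that sustains participation is strictly worse.

Second, we determine when a platform signal is needed. Surplus-improving sharing can be sustained if and only if there are at least three firms or the platform has a signal. This holds for arbitrary, unequal signal precisions (Propositions 4.1 and B.1).

Third, with symmetric firms, we solve the harder problem in which joining must pay at every level of participation (Theorem 5.1). With a platform signal, the optimum is approached by mechanisms that make full participation the unique equilibrium. Without one, joining can be made weakly dominant, with a surplus gain, exactly when the ratio of signal noise variance to demand variance is below $(n-3)/2$.

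Finally, we measure the improvement in large markets where this ratio exceeds $(1+\sqrt5)/2$ (Proposition 5.2). In the limit, the mechanism of Theorem 4.4 captures more than 93% of the first-best gain. No LR mechanism that sustains participation captures a positive share.

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 treats equilibrium participation, Section 5 treats dominant participation and welfare, and Section 6 concludes. Proofs and the heterogeneous case are in the appendices.

## 2. Literature Review

Three lines of research bear on our results.

The first concerns information exchange in oligopoly. Vives (1984), Gal-Or (1985) and Raith (1996) explain why Cournot competitors withhold information about common demand. Kirby (1988) and Vives (1990) study rules that exclude non-contributors, and Celik et al. (2026) study platform membership under market shocks. The closest paper is LR, from which we take the model and the requirement that joining pay at every participation level. They optimize one noise parameter, whereas we optimize over all message rules.

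The second is information design in linear-quadratic games. Bergemann and Morris (2013) describe outcomes by second moments and show that noisy private disclosure can maximize profit in a continuum Cournot market. Miyashita and Ui (2023) reduce Gaussian design problems to semidefinite programs, a method we use in Appendix B. Negatively correlated recommendations appear as optimal designs in Smolin and Yamashita (2026) and Bonatti et al. (2026). The latter also use off-path recommendations to sustain participation, in a model with transfers and independent private types. Dai and Merotto (2026) study mediated and ex ante sharing with independent private values and strategic complements. Threatening a non-participant with its worst outcome is familiar from Jehiel et al. (1996). We claim none of these devices as new. Our contribution is the exact trade-off between members' and non-members' profits at every membership size, and the resulting solution of both participation problems.

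The third is privacy-preserving mechanism design. Kearns et al. (2014) protect each agent's report against the joint messages of all other agents. Noise that cancels in the aggregate is used in private averaging (Sabater et al. 2022). As in LR, noise here serves incentives, and no privacy level is imposed from outside.

## 3. The Participation Dilemma under Demand Uncertainty

Firms $i\in N=\{1,\dots,n\}$, with $n\ge2$, have zero costs and face the price $a+\theta-\sum_iq_i$. We choose units so that $\theta\sim\mathcal N(0,1)$; thus our $\tau$ and $\tau_p$ are LR's $\tau/u$ and $\tau_p/u$. Firm $i$ observes $s_i=\theta+\varepsilon_i$, and the platform observes $s_p=\theta+\varepsilon_p$. The errors are centered Gaussians, independent of each other and of $\theta$, with variances $\tau\in(0,\infty)$ and $\tau_p\in(0,\infty]$. The value $\tau_p=\infty$ means that there is no platform signal.

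As in LR's equilibrium calculations, quantities are unrestricted in sign. Strategies are square integrable. We write $\langle Y,Z\rangle=\mathbb E[YZ]$ and $\|Y\|^2=\mathbb E[Y^2]$.

### 3.1. Mechanisms and Participation Decisions

The platform first commits to a mechanism. Firms then decide whether to join, before seeing their signals, and the member set $J$ becomes public. The platform observes the members' signals and sends messages, after which firms choose quantities.

A *mechanism* specifies, for each $J$, a private message $y_i$ for each $i\in J$. Messages are arbitrary measurable functions of $(s_j)_{j\in J}$, $s_p$ and independent randomness. Outsiders receive nothing, and there are no transfers.

Under *full pooling*, all members receive $\mathbb E[\theta\mid (s_j)_{j\in J},s_p]$. LR's *input-noise mechanism* first adds independent $\mathcal N(0,m)$ noise to each report and then releases the posterior mean to all members. The level $m\in[0,\infty)$ is the same for all firms and all $J$.

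### 3.2. Equilibrium and Benchmarks

Put $x_i=q_i-a/(n+1)$, $X=\sum_ix_i$ and $p=\theta-X$. Let $P_i$ denote conditional expectation given firm $i$'s information. The best-response conditions are
$$x_i=P_ip,\qquad i\in N. \tag{1}$$
They amount to $(I+\sum_iP_i)p=\theta$. Each $P_i$ is an orthogonal projection, so this operator is invertible and the quantity game has a unique equilibrium (cf. Radner 1962). In it, $\mathbb Ex_i=0$ and firm $i$ earns $a^2/(n+1)^2+\|x_i\|^2$. We drop the constant and call $\|x_i\|^2$ the firm's *profit*.

Define
$$g=\frac1{1+2\tau},\qquad w=(1+\tau)g^2,\qquad H_k=\frac k\tau+\frac1{\tau_p},\qquad A_k=1+(n-k)g .$$
Let $\mu=\mathbb E[\theta\mid s_1,\dots,s_n,s_p]$, whose variance is $\sigma^2=H_n/(1+H_n)$. With $Q=\sum_iq_i$, expected total surplus is
$$\mathbb E\Big[(a+\theta)Q-\frac{Q^2}2\Big]=\frac{n(n+2)a^2}{2(n+1)^2}+\frac{\sigma^2-\Lambda}{2},\qquad \Lambda:=\|\mu-X\|^2 .$$
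The *loss* of a mechanism is the value of $\Lambda$ when all firms join.

Without messages, the equilibrium is $x_i=gs_i/(1+ng)$; call its loss $\Lambda^{NS}$. Full pooling gives $x_i=\mu/(n+1)$ and the loss $\Lambda^{FB}=\sigma^2/(n+1)^2$. By Lemma 4.2 below, no mechanism has a smaller loss, so we call this the first best.

### 3.3. The Platform's Problem

For $i\notin J$, let $\Delta_i(J)$ be firm $i$'s profit at the member set $J\cup\{i\}$ minus its profit at $J$.

- A mechanism *sustains sharing* if $\Delta_i(N\setminus\{i\})\ge0$ for all $i$.
- It is *dominant* if $\Delta_i(J)\ge0$ for all $J$ and all $i\notin J$.
- It is *strictly dominant* if all of these inequalities are strict.

Strict dominance is the constraint in LR's platform problem, and it makes full participation the unique equilibrium. Under each constraint, the platform seeks the least loss.

## 4. Optimal Mechanism Design for Information Sharing

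### 4.1. The Two-Firm Market

LR show that input noise cannot sustain sharing between two symmetric firms without a platform signal. The obstruction extends to all mechanisms and to unequal precisions.

**Proposition 4.1 (No Mechanism Helps Two Firms without a Platform Signal).** *Let $n=2$ and $\tau_p=\infty$, and let the firms have any noise variances $\tau_1,\tau_2\in(0,\infty)$. If a mechanism sustains sharing, then the quantities under full participation almost surely equal the no-sharing quantities.*

The proof, in Appendix A.1, shows that any change in quantities lowers a positively weighted sum of the two profits. A firm that leaves secures its no-sharing profit, because its rival has no one else to learn from.

### 4.2. The $n$-Firm Market

A third firm or a platform signal lets the platform affect what an outsider earns. One number summarizes this effect. Define the members' *responsiveness* as
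$$G=\frac{\langle\sum_{i\in J}x_i,\theta\rangle}{\langle p,\theta\rangle},$$
and set
$$F_k(G)=\frac{G(1-G/H_k)}{k(A_k+G)^2},\qquad O_k(G)=\frac{w}{(A_k+G)^2},\qquad \mathcal L(G)=\frac1{\sigma^2}\Big(\frac1{1+G}-\frac1{1+H_n}\Big)^2 .$$
Let $\overline G_0=\underline G_0=0$, and for $k\ge1$ let
$$\overline G_k=\frac{kH_k}{H_k+k+1},\qquad \underline G_k=\Big(\frac1{\overline G_k}+\frac{(k-1)\tau}{k^2}\Big)^{-1}.$$
Since $\overline G_n<H_n$, the function $\mathcal L$ is strictly decreasing on $[0,\overline G_n]$. Also $\mathcal L(\overline G_n)=\Lambda^{FB}$.

**Lemma 4.2 (Bounds for Arbitrary Mechanisms).** *Under any mechanism and any member set of size $k$, we have $0\le G\le\overline G_k$. Moreover:*

1. *Every outsider earns at least $O_k(G)$.*
2. *If $k\ge1$, members earn at most $F_k(G)$ on average.*
3. *If $k=n$, then $\Lambda\ge\mathcal L(G)$, with equality if and only if $X$ is a multiple of $\mu$.*

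Lemma 4.2 is proved in Appendix A.2. It allows the nonlinear strategies that non-Gaussian messages can induce.

One family of rules attains all three bounds at once. For $|J|=k$, let
$$\hat s_J=\frac1{H_k}\Big(\sum_{j\in J}\frac{s_j}\tau+\frac{s_p}{\tau_p}\Big),\qquad \bar s_J=\frac1k\sum_{j\in J}s_j .$$
For $k\ge2$ and $G\in[\underline G_k,\overline G_k]$, put
$$t=1-\frac G{\overline G_k},\qquad D=\frac{kt}{(k-1)\tau},\qquad \nu=t\Big(\frac Gk-D\Big).$$
The two bounds on $G$ say exactly that $t\ge0$ and $G/k\ge D$, so $\nu\ge0$. Draw independent standard normals $(\omega_i)_{i\in J}$, with average $\bar\omega$. The *zero-sum rule* $Z_k(G)$ sends
$$y_i=\frac Gk\hat s_J-D\bar s_J+\xi_i,\qquad \xi_i=\sqrt{\frac{k\nu}{k-1}}\,(\omega_i-\bar\omega). \tag{2}$$
For $k=1$ we have $\underline G_1=\overline G_1$, and we set $t=D=\nu=\xi_i=0$. For every $k\ge1$, the rule $Z_k(\overline G_k)$ is equivalent to full pooling.

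**Proposition 4.3 (Zero-Sum Noise Attains the Bounds).** *For $k\ge1$ and $G\in[\underline G_k,\overline G_k]$, the rule $Z_k(G)$ gives every member $F_k(G)$ and every outsider $O_k(G)$. For $k=n$, its loss is $\mathcal L(G)$.*

The proof is in Appendix A.3. Noise makes each member respond less to the forecast, which softens competition. Because the noise cancels, none of it reaches total output. When $\nu>0$, any $k-1$ of the noise terms have a nonsingular covariance matrix. A firm's report therefore stays masked by Gaussian noise even if all its rivals compare their messages.

For $0<v\le F_k(\underline G_k)$, let $T_k(v)$ be the largest $G\in[0,\overline G_k]$ with $F_k(G)\ge v$. Solving a quadratic gives
$$T_k(v)=\min\left\{\overline G_k,\ \frac{1-2kvA_k+\sqrt{1-4kvA_k(1+A_k/H_k)}}{2(kv+1/H_k)}\right\}\in[\underline G_k,\overline G_k].$$

**Theorem 4.4 (Optimal Voluntary Sharing among $n$ Symmetric Firms).** *Let $n\ge2$, $\tau\in(0,\infty)$ and $\tau_p\in(0,\infty]$. Put*
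$$v=\frac{w}{(1+g+\overline G_{n-1})^2},\qquad \lambda^E=\min\left\{\frac n{n+1},\ \frac{1+\sqrt{1-4nv/\sigma^2}}2\right\}.$$

1. *The least loss among all mechanisms that sustain sharing is $\Lambda^E=(1-\lambda^E)^2\sigma^2$. It is attained by using $Z_n(T_n(v))$ when all firms join and full pooling otherwise. Every optimal mechanism has $X=\lambda^E\mu$ when all firms join.*
2. *If $n\ge3$ or $\tau_p<\infty$, then $\Lambda^E<\Lambda^{NS}$. In this case, losses arbitrarily close to $\Lambda^E$ are attainable with every firm strictly preferring to join when the others do.*
3. *Every input-noise mechanism with $m>0$ that sustains sharing has loss strictly above $\Lambda^E$.*

Theorem 4.4, proved in Appendix A.4, strengthens LR's Proposition 4.7 in two ways. It needs no platform signal when $n\ge3$, and it replaces the existence of a workable noise level with the exact optimum. The number $v$ is the lowest profit to which a departing firm can be held. The platform reduces the response of total output to $\mu$ only as far as is needed to give each member $v$.

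## 5. Welfare and the Platform's Choice of Mechanism

### 5.1. Making Participation Dominant

The threat of full pooling can make membership unattractive when only some firms have joined. Dominance therefore links all membership sizes. The best design makes each group as responsive as possible, subject to its last member still wanting to join:
$$G_0=0,\qquad G_k=T_k\big(O_{k-1}(G_{k-1})\big),\quad k=1,\dots,n. \tag{3}$$

**Theorem 5.1 (Optimal Dominant Participation among Symmetric Firms).** *For all $n\ge2$, $\tau\in(0,\infty)$ and $\tau_p\in(0,\infty]$, the recursion (3) is well defined.*

1. *The mechanism that uses $Z_k(G_k)$ whenever $k$ firms join is dominant. Its loss $\Lambda^D=\mathcal L(G_n)$ is the least among all dominant mechanisms. Every dominant input-noise mechanism with $m>0$ has a strictly larger loss.*
2. *If $\tau_p<\infty$, then $\Lambda^D<\Lambda^{NS}$, and $\Lambda^D$ is the infimum of the loss over strictly dominant mechanisms.*
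3. *If $\tau_p=\infty$, then no mechanism is strictly dominant, and $\Lambda^D<\Lambda^{NS}$ if and only if $\tau<(n-3)/2$.*

The proof is in Appendix A.5. Part 2 gives the value of LR's platform problem over all mechanisms, including those that treat identical firms differently.

Part 3 can be compared with LR's Corollary 4.5. Without a platform signal, full pooling sustains sharing only for $\tau$ below a threshold that never exceeds $(1+\sqrt5)/2$. Our threshold, for the stronger requirement of dominance, grows linearly in $n$.

### 5.2. Comparison with Input Noise in Large Markets

We measure a mechanism by its share of the first-best gain,
$$R=\frac{\Lambda^{NS}-\Lambda}{\Lambda^{NS}-\Lambda^{FB}} .$$
We evaluate input noise at its Bayesian equilibrium. LR's welfare formulas let quantities depend on the released posterior alone. That is the equilibrium at $m=0$, but for $m>0$ members also use their own signals (Lemma A.2), so our welfare values differ from theirs.

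**Proposition 5.2 (Shares of the First-Best Gain).** *Fix $\tau>(1+\sqrt5)/2$ and $\tau_p\in(0,\infty]$. Put $C=(1+\tau)^2+\tau^2/\tau_p$, and let $n\to\infty$.*

1. *The shares of the mechanisms in Theorems 4.4 and 5.1 satisfy*
$$R^E\to\frac{C-(1+\tau)^6/(1+2\tau)^4}{C-1}>0.93,\qquad R^D\to\frac{C-\tau^4/(1+\tau)^2}{C-1}>0 .$$
2. *If $\tau_p=\infty$, then for all large $n$ no input-noise mechanism sustains sharing.*
3. *If $\tau_p<\infty$, the least input noise that sustains sharing is $(1+o(1))\,n\tau\tau_p$. Every sequence of sustaining noise levels has $\limsup R\le0$. At the least such level, $R$ has a strictly negative limit.*

Proposition 5.2 is proved in Appendix A.6. Input noise must grow in proportion to $n$, so all the reports together carry only bounded precision. The noise also moves all firms in the same direction. Zero-sum noise has neither drawback.

### 5.3. A Numerical Example

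Take $n=10$ and $\tau=\tau_p=4$. Input noise fails to sustain sharing at $m=60$ and succeeds at $m=64$. The formulas above and Lemma A.2 give the following rounded values.

| Regime | Loss $\Lambda$ | Share $R$ |
|---|---|---|
| No sharing | 0.0685 | 0% |
| Input noise, $m=64$ | 0.0516 | 27% |
| Input noise, $m\to\infty$ | 0.0452 | 37% |
| Optimal dominant mechanism | 0.0123 | 90% |
| Optimal sustaining mechanism | 0.0092 | 95% |
| Full pooling (does not sustain sharing) | 0.0061 | 100% |

Here the dominant mechanism pools fully with up to five members and adds noise with six or more.

## 6. Conclusion

In the symmetric Gaussian Cournot market, the surplus cost of voluntary participation can be computed exactly. Private forecasts with zero-sum noise, adjusted to the number of members, are optimal under both equilibrium and dominant participation. For equilibrium participation, a platform signal is indispensable only in duopoly.

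The analysis relies on verifiable reports, observable membership, and the absence of messages to outsiders. With unequal precisions, we characterize the equilibrium optimum by a semidefinite program rather than a formula, and we leave the dominant optimum open.

## Appendix A. Proofs of the Main Results

### A.1. Proposition 4.1: Two firms without a platform signal

Put $h_i=1/\tau_i$, $H=h_1+h_2$, $g_i=h_i/(h_i+2)$ and $c=1/(1+g_1+g_2)$. The no-sharing equilibrium is $x_i^0=cg_is_i$. A lone member's message is generated from its own signal and independent randomness, so $x^0$ still satisfies (1) when one firm leaves. Sustaining sharing therefore requires
$$\Gamma_i:=\|x_i\|^2-\|x_i^0\|^2\ge0,\qquad i=1,2,$$
where $x$ is the equilibrium when both firms join.

Let $\delta_i=x_i-x_i^0$ and $\delta=\delta_1+\delta_2$. Both equilibria satisfy $\langle p-x_i,s_i\rangle=0$, so
$$\langle\delta+\delta_i,s_i\rangle=0 . \tag{4}$$
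Firm $i$ knows $\delta_i$, so $\langle\theta-X-x_i,\delta_i\rangle=0$. Summing over $i$ and using (4),
$$\langle\theta,\delta\rangle=\|\delta\|^2+\sum_i\|\delta_i\|^2+\sum_i\langle x_i^0,\delta+\delta_i\rangle=\|\delta\|^2+\sum_i\|\delta_i\|^2 .$$
Also $\langle\theta,\delta\rangle=\langle\mu,\delta\rangle$ with $\mu=\sum_ih_is_i/(1+H)$. Hence (4) gives
$$\sum_ih_i\langle\delta_i,s_i\rangle=-(1+H)\langle\theta,\delta\rangle .$$

Now $\Gamma_i=\|\delta_i\|^2+2cg_i\langle\delta_i,s_i\rangle$. With the weights $\ell_i=h_i/(2cg_i)>0$, we obtain
$$-\sum_i\ell_i\Gamma_i=(1+H)\|\delta\|^2+\sum_i\alpha_i\|\delta_i\|^2,\qquad \alpha_i=1+H-\ell_i=\frac{g_j(2+2h_j-h_i)}2\quad(j\ne i).$$

Assume without loss that $h_1\ge h_2$, and let $\beta=\max\{0,-\alpha_1\}$. Then $2\beta<1+H$. Also $2\beta<\alpha_2$, because $g_1\ge g_2$ and $2+2h_1-h_2>\max\{0,\,2(h_1-2-2h_2)\}$. Since $\|\delta_1\|^2\le2\|\delta\|^2+2\|\delta_2\|^2$,
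$$0\ge-\sum_i\ell_i\Gamma_i\ge(1+H-2\beta)\|\delta\|^2+(\alpha_2-2\beta)\|\delta_2\|^2 .$$
Hence $\delta=\delta_2=0$, and so $x=x^0$. ∎

### A.2. Lemma 4.2: Bounds for arbitrary mechanisms

Let $X_J=\sum_{i\in J}x_i$, $b=\langle X_J,\theta\rangle$ and $c=\langle p,\theta\rangle$. By (1), $c=\|p\|^2+\sum_i\|x_i\|^2>0$. Thus $G=b/c$ is well defined.

*Outsiders.* For $j\notin J$, write $x_j=d_js_j+r_j$ with $r_j\perp s_j$. The residual $r_j$ is a function of $s_j$. The conditional expectation given $s_j$ of $\theta$, or of any signal, is a multiple of $s_j$. Hence $r_j$ is orthogonal to $\theta$ and to all signals.

Every $x_i$ with $i\ne j$ is independent of $\varepsilon_j$. So (1) gives
$$d_j(1+\tau)=\langle p,s_j\rangle=c-\langle x_j,\varepsilon_j\rangle=c-d_j\tau ,$$
that is, $d_j=cg$. From $p=\theta-X$ we get $c=1-b-(n-k)cg$, so
$$c=\frac1{A_k+G}.$$
Therefore $\|x_j\|^2\ge d_j^2(1+\tau)=O_k(G)$. If $k=0$, then $G=0$ and we are done.

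*Members.* The conditional expectation of $\theta$, given all inputs to the messages, is $\hat s_JH_k/(1+H_k)$. Hence $\langle X_J,\hat s_J\rangle=b(1+1/H_k)=b\|\hat s_J\|^2$. We may thus write $X_J=b\hat s_J+Y$ with $Y\perp\hat s_J$.

Let $r=\sum_{j\notin J}r_j$. By (1), $\langle r_j,p\rangle=\|r_j\|^2$. Summing over outsiders,
$$-\langle r,Y\rangle-\|r\|^2=\sum_{j\notin J}\|r_j\|^2 .$$
It follows that
$$\|Y\|^2+\langle Y,r\rangle=\|Y+r\|^2+\sum_{j\notin J}\|r_j\|^2\ge0 .$$
We have $\langle X_J,s_j\rangle=b$ for $j\notin J$, and $1-(n-k)cg=b+c$. Therefore
$$\sum_{i\in J}\|x_i\|^2=\langle X_J,p\rangle=b(b+c)-b^2\Big(1+\frac1{H_k}\Big)-\|Y\|^2-\langle Y,r\rangle\le c^2G\Big(1-\frac G{H_k}\Big)=kF_k(G).$$

The left side is at least $\|X_J\|^2/k\ge c^2G^2(1+1/H_k)/k$. Since $1/\overline G_k=1/H_k+(1+1/H_k)/k$, the two bounds give $G(1-G/\overline G_k)\ge0$. Thus $0\le G\le\overline G_k$.

*Loss.* If $k=n$, then $b=G/(1+G)$ and $\mu-X=(\sigma^2-b)\hat s_N-Y$. Hence $\Lambda=\mathcal L(G)+\|Y\|^2$. ∎

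### A.3. Proposition 4.3: Zero-sum noise attains the bounds

Let $c=1/(A_k+G)$. Consider the strategies $x_j=cgs_j$ for outsiders and
$$x_i=c(y_i+Ds_i)=c\Big[\frac Gk\hat s_J+D(s_i-\bar s_J)+\xi_i\Big]$$
for members. Then $X_J=cG\hat s_J$ and
$$p=c\Big[\theta-G(\hat s_J-\theta)-g\sum_{j\notin J}\varepsilon_j\Big].$$

For an outsider, $\langle p-x_j,s_j\rangle=c[1-g\tau-g(1+\tau)]=0$.

For a member, we use the following facts:

- $\langle\hat s_J-\theta,\varepsilon_i\rangle=\|\hat s_J-\theta\|^2=1/H_k$;
- $s_i-\bar s_J$ is orthogonal to $\theta$ and to $\hat s_J$;
- $\langle s_i-\bar s_J,s_i\rangle=\|s_i-\bar s_J\|^2=\tau(k-1)/k$;
- $\|\xi_i\|^2=\nu$.

They give
$$\frac{\langle p-x_i,s_i\rangle}c=1-\frac G{H_k}-\frac Gk\Big(1+\frac1{H_k}\Big)-D\tau\frac{k-1}k=t-t=0,$$
$$\frac{\langle p-x_i,x_i\rangle}{c^2}=\frac Gkt-Dt-\nu=0 .$$
All variables are jointly Gaussian, and $(s_i,x_i)$ spans the same space as $(s_i,y_i)$. So (1) holds.

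A member earns $\langle p,x_i\rangle=c^2(G/k)(1-G/H_k)=F_k(G)$, and an outsider earns $c^2w=O_k(G)$. For $k=n$, $X$ is a multiple of $\mu$, so Lemma 4.2 gives the loss. ∎

### A.4. Theorem 4.4: Optimal voluntary sharing

We need two lemmas.

**Lemma A.1.** *For $1\le k\le n$, we have $\underline G_k\ge kg$ and $F_k(\underline G_k)\ge O_{k-1}(\underline G_{k-1})$. Both inequalities are strict if $\tau_p<\infty$, and both are equalities if $\tau_p=\infty$.*

*Proof.* Put $\gamma_k=\underline G_k/k$ and $\delta_k=\tau/k-1/H_k=\tau/(k\tau_pH_k)\ge0$. Then
$$\frac1{\gamma_k}=\frac1g-(k+1)\delta_k .$$
Since $(k+1)\delta_k$ is nonincreasing in $k$, so is $\gamma_k$. Also $\gamma_k\ge g$.

Let $B=A_k+(k-1)\gamma_k\ge1$. Using $\underline G_{k-1}\ge(k-1)\gamma_k$,
$$O_{k-1}(\underline G_{k-1})\le\frac{1+\tau}{(1+B/g)^2},\qquad F_k(\underline G_k)=\frac{1+\tau-\delta_k}{(1+B/\gamma_k)^2}.$$
Because $1/B+1/g\le2+2\tau$, the ratio $\varrho=(1+B/\gamma_k)/(1+B/g)$ satisfies
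$$0<\varrho=1-\frac{(k+1)\delta_k}{1/B+1/g}\le1-\frac{\delta_k}{1+\tau}.$$
Hence $F_k(\underline G_k)/O_{k-1}(\underline G_{k-1})\ge1/\varrho\ge1$.

If $\tau_p<\infty$, then $\delta_k>0$, so $\gamma_k>g$ and $\varrho<1$. If $\tau_p=\infty$, every step is an equality. ∎

**Lemma A.2 (Equilibrium under Input Noise).** *Suppose $k\ge2$ firms join the input-noise mechanism, and let $\zeta_j$ be the noise added to $s_j$. Put*
$$\phi=\frac\tau{\tau+m},\quad K=\frac{k\phi}\tau+\frac1{\tau_p},\quad L=\frac{k+1}K,\quad U=\frac{1-\phi}{2\tau-L\phi^2},\quad S=\frac1L+(1-\phi)U,$$
$$\gamma=\frac S{1+S},\quad d=(1-\gamma)U,\quad e=(1-\gamma)\Big(\frac1L-\phi U\Big),\quad c=\frac1{A_k+k\gamma}.$$
*Then $d\ge0$ and $0<e\le1/L$. Outsiders play $cgs_j$ and members play $c(ds_i+ey)$, where*
$$y=\frac1K\Big[\sum_{j\in J}\frac{s_j+\zeta_j}{\tau+m}+\frac{s_p}{\tau_p}\Big].$$
*A member earns $c^2[\gamma^2+\tau d^2+e(2\phi d+e)/K]$. The last term in the bracket is at most $2/((k+1)L)$.*

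*Proof.* We have $L\phi\le\tau(k+1)/k<2\tau$. So $U\ge0$ and
$$\frac1L-\phi U=\frac{2\tau-L\phi}{L(2\tau-L\phi^2)}>0 .$$
The released posterior is a positive multiple of $y$. Moreover, $\|y-\theta\|^2=1/K$, and $\langle y-\theta,\varepsilon_i\rangle=\phi/K$ for $i\in J$.

Since $d+e=\gamma$, the proposed strategies give
$$p=c\Big[\theta-d\sum_{j\in J}\varepsilon_j-ke(y-\theta)-g\sum_{j\notin J}\varepsilon_j\Big].$$
The outsiders' condition holds as in A.3. The members' conditions $\langle p-x_i,s_i\rangle=\langle p-x_i,y\rangle=0$ read
$$1-\gamma=2\tau d+L\phi e,\qquad 1-\gamma=L(\phi d+e).$$
Both hold by substitution. Expanding $\|x_i\|^2$ gives the profit. The second condition gives $L(2\phi d+e)\le2$, which yields the bound. ∎

*Proof of the theorem.* We have $v=O_{n-1}(\overline G_{n-1})$. By Lemma A.1,
$$v\le O_{n-1}(\underline G_{n-1})\le F_n(\underline G_n). \tag{5}$$
So $G^E=T_n(v)$ is defined.

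*Part 1.* By Lemma 4.2, a firm that leaves earns at least $v$ under any mechanism. If the mechanism sustains sharing, its responsiveness at $N$ therefore satisfies $F_n(G)\ge v$ and $G\le\overline G_n$. Thus $G\le G^E$ and $\Lambda\ge\mathcal L(G^E)$. Equality requires that $G=G^E$ and that $X$ be a multiple of $\mu$.

By Proposition 4.3, the stated mechanism gives each member $F_n(G^E)\ge v$, gives a departing firm $v$, and has loss $\mathcal L(G^E)$.

For the closed form, substitute $\lambda=G/((1+G)\sigma^2)$, which is increasing in $G$. Then
$$nF_n(G)=\sigma^2\lambda(1-\lambda),\qquad \mathcal L(G)=(1-\lambda)^2\sigma^2,$$
and $\overline G_n$ corresponds to $\lambda=n/(n+1)$. Hence $G^E$ corresponds to $\lambda^E$. When $X$ is a multiple of $\mu$, that multiple is $\lambda$.

*Part 2.* The first inequality in (5) is strict if $n\ge3$, and the second is strict if $\tau_p<\infty$. As $\underline G_n<\overline G_n$, continuity gives $G^E>\underline G_n\ge ng$. No sharing has responsiveness $ng$, so $\Lambda^{NS}\ge\mathcal L(ng)>\Lambda^E$.

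Concavity of $F_n$ in $\lambda$ gives $F_n(G)>v$ on $[\underline G_n,G^E)$. Using $Z_n(G)$ with $G\uparrow G^E$ proves the second claim.

*Part 3.* By Lemma A.2, $e>0$. For $m>0$, total output thus contains independent noise and is not a multiple of $\mu$. Part 1 now applies. ∎

### A.5. Theorem 5.1: Optimal dominant participation

If $G_{k-1}\ge\underline G_{k-1}$, then Lemma A.1 gives $O_{k-1}(G_{k-1})\le F_k(\underline G_k)$. By induction, (3) is well defined and $G_k\in[\underline G_k,\overline G_k]$.

*Part 1.* When no firm joins, each earns $O_0(0)$. By Proposition 4.3, the gain from becoming the $k$th member is therefore $F_k(G_k)-O_{k-1}(G_{k-1})\ge0$. So the mechanism is dominant.

Now take any dominant mechanism, and let $G(J)$ be its responsiveness at $J$. We show by induction on $k=|J|$ that $G(J)\le G_k$. This is trivial for $k=0$. For $k\ge1$, each $i\in J$ earns at least what it would earn as an outsider to $J\setminus\{i\}$. By Lemma 4.2 and the induction hypothesis, that is at least $O_{k-1}(G_{k-1})$. Averaging over $J$ gives $F_k(G(J))\ge O_{k-1}(G_{k-1})$, and so $G(J)\le G_k$.

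At $J=N$ we obtain $\Lambda\ge\mathcal L(G_n)$. The inequality is strict for input noise with $m>0$, as in A.4.

*Part 2.* Lemma A.1 gives $G_n>ng$, so $\Lambda^D<\mathcal L(ng)\le\Lambda^{NS}$.

Use the coordinate $c=1/(A_k+G)$ at level $k$. In it,
$$kF_k=(1-A_kc)\Big(c-\frac{1-A_kc}{H_k}\Big)\ \text{ is concave},\qquad O_k=wc^2\ \text{ is convex}.$$
Each gain $F_k-O_{k-1}$ is thus concave in $(c_{k-1},c_k)$. It is nonnegative at the sequence $(G_k)$, and strictly positive at $(\underline G_k)$ by Lemma A.1.

Take the convex combination of the two sequences in these coordinates, with weight $\eta\in(0,1)$ on the second. The resulting responsiveness values lie in $[\underline G_k,\overline G_k]$, and the corresponding zero-sum rules form a strictly dominant mechanism. Its loss tends to $\Lambda^D$ as $\eta\to0$.

*Part 3.* A lone member learns nothing, so $\Delta_i(\varnothing)=0$ and no mechanism is strictly dominant.

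Here $\underline G_k=kg$, $G_1=g$, $F_k(kg)=O_{k-1}((k-1)g)$ and $\Lambda^{NS}=\mathcal L(ng)$. For $G>0$, the derivative $F_k'(G)$ has the sign of
$$\frac1G-\frac1{A_k}-\frac2{H_k}.$$
This expression is decreasing in $G$ and equals $1/k-1/A_k$ at $G=kg$. Note that $A_2>2$ if and only if $\tau<(n-3)/2$.

Suppose $A_2\le2$. Then $A_k\le k$ for all $k\ge2$, so $F_k$ is strictly decreasing beyond $kg$. Induction gives $G_k=kg$ for all $k$, and so $\Lambda^D=\Lambda^{NS}$.

Suppose $A_2>2$. Then $F_2'(2g)>0$, so $G_2>2g$. Whenever $G_{k-1}>(k-1)g$, we have $F_k(kg)>O_{k-1}(G_{k-1})$, and hence $G_k>kg$. Thus $G_n>ng$ and $\Lambda^D<\Lambda^{NS}$. ∎

### A.6. Proposition 5.2: Shares of the first-best gain

The hypothesis on $\tau$ is $\tau^2>1+\tau$. Equivalently, $(1+\tau)^3>(1+2\tau)^2$.

*Benchmarks.* Clearly $n^2\Lambda^{FB}\to1$. Under no sharing or input noise, $\mu-X=\alpha\bar s_N+\beta s_p+W$, where $W$ is independent noise. Then
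$$\Lambda=(\alpha+\beta)^2+\frac{\alpha^2\tau}n+\beta^2\tau_p+\|W\|^2,\qquad \alpha+\beta=\langle p,\theta\rangle-\frac1{1+H_n}. \tag{6}$$
The terms in $\beta$ are absent if $\tau_p=\infty$.

Under no sharing, $\langle p,\theta\rangle=1/(1+ng)$, so $n(\alpha+\beta)\to1+\tau$. Also $n\beta\to\tau/\tau_p$ and $W=0$. Hence $n^2\Lambda^{NS}\to C$.

*The limit of $R^E$.* Since $\overline G_{n-1}/n\to1/(1+\tau)$, we have
$$n^2v\to\ell:=\frac{(1+\tau)^3}{(1+2\tau)^2}>1 .$$
Therefore $n(1-\lambda^E)\to\ell$ and $n^2\Lambda^E\to\ell^2$.

For the bound $0.93$, it suffices to show $\ell^2-1<0.07[(1+\tau)^2-1]$. With $z=1+2\tau>4$, multiplying by 64 turns this into
$$0.12z^2-3.76z+45.64>\frac{20}z+\frac{15}{z^2}+\frac6{z^3}+\frac1{z^4}.$$
The left side exceeds 16 for all $z$, and the right side is below 7.

*The limit of $R^D$.* The roots of $\gamma(1-\tau\gamma)=w$ are $g$ and $\gamma^*=1/\tau-g$. They satisfy $g<1/(2\tau)<\gamma^*<1/(1+\tau)$. We show that $G_n/n\to\gamma^*$.

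For a sequence $(G_k')$, the inequality $F_k(G_k')\ge O_{k-1}(G_{k-1}')$ reads
$$\frac{G_k'}k\Big(1-\frac{G_k'}{H_k}\Big)\ge w\Big(\frac{A_k+G_k'}{A_k+g+G_{k-1}'}\Big)^2. \tag{7}$$
Suppose $G_0'=0$, and that $G_k'\in[0,\overline G_k]$ and (7) hold for all $k\ge1$. Then $G_k'\le G_k$ by induction. We also use $k/H_k\le\tau$, $k/H_k\to\tau$ and $\overline G_k/k\to1/(1+\tau)$. None of these quantities depends on $n$.

For the lower bound, fix $\gamma\in(g,\gamma^*)$ and choose $k_0$ with $k\gamma\le\overline G_k$ for all $k\ge k_0$. Set $G_k'=kg$ for $k<k_0$ and $G_k'=k\gamma$ otherwise. For $k<k_0$, (7) holds because its right side is $w$. For $k\ge k_0$, its left side is at least $\gamma(1-\tau\gamma)>w$, while its right side is at most $w(1+k_0/(ng))^2$. So $G_n\ge n\gamma$ for large $n$.

For the upper bound, fix $\gamma>\gamma^*$. Choose $k_0$ such that $\gamma'(1-k\gamma'/H_k)<w$ for all $k\ge k_0$ and $\gamma'\ge\gamma$. For $k\ge k_0$, (7) shows that either $G_k\le k\gamma$ or $G_k<G_{k-1}+g$. For $k<k_0$, we have $G_k\le k$. By induction, $G_n\le n\gamma+k_0$.

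Hence $G_n/n\to\gamma^*$, and
$$n^2\Lambda^D\to\Big(\frac1{\gamma^*}-\tau\Big)^2=\frac{\tau^4}{(1+\tau)^2}<C .$$
This proves part 1.

*Participation under input noise.* Take any sequence of noise levels $m_n$. We use the notation of Lemma A.2, with a subscript for $k\in\{n-1,n\}$. The ratio of a member's profit to a departing firm's profit is
$$\Psi=\frac{\gamma_n^2+\tau d_n^2+O(1/(nL_n))}w\cdot\Big(\frac{1+g+(n-1)\gamma_{n-1}}{1+n\gamma_n}\Big)^2. \tag{8}$$
Sharing is sustained if and only if $\Psi\ge1$.

Suppose first that $\phi\to1-z$ along a subsequence, with $z\in[0,1)$. For both values of $k$, we then have $\gamma\to1/(1+\tau+\tau z)$ and $d/\gamma\to z$. Thus
$$\Psi\to\frac{(1+\tau z^2)(1+2\tau)^2}{(1+\tau)(1+\tau+\tau z)^2}.$$
The numerator minus the denominator is a convex quadratic in $z$. It is negative at $z=0$ and zero at $z=1$, so the limit is below 1. Hence every sustaining sequence has $\phi\to0$.

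Now let $\phi\to0$, and put
$$\eta=\phi+\frac\tau{n\tau_p}\to0,\qquad \kappa=\frac\phi\eta=\Big(1+\frac{\tau+m}{n\tau_p}\Big)^{-1}\in(0,1].$$
For both values of $k$, we have $1/L=(\eta/\tau)(1+O(1/n))$. So, uniformly in $\kappa$,
$$2\tau U=1-\tfrac12\eta\kappa(2-\kappa)+o(\eta),\qquad 2\tau S=1+\tfrac12\eta(2-\kappa)^2+o(\eta).$$
It follows that $\gamma_n-\gamma_{n-1}=o(\eta)$ and $\gamma_{n-1}-g=O(\eta)$. The second factor in (8) is therefore $1+o(\eta)$. In the first factor, $O(1/(nL_n))=o(\eta)$ and
$$\frac{\gamma^2+\tau d^2}w=\frac{S^2+\tau U^2}{w(1+S)^2}=1+\frac{2\tau}{1+\tau}\big[g(2\tau S-1)+(2\tau U-1)\big]+o(\eta).$$
Substituting,
$$\Psi=1+\frac{2\tau g}{1+\tau}\,\eta\,(2-\kappa)\big(1-(1+\tau)\kappa\big)+o(\eta). \tag{9}$$

If $\tau_p=\infty$, then $\kappa=1$, and (9) gives $\Psi<1$ for large $n$. So no sequence of noise levels sustains sharing for infinitely many $n$. This proves part 2.

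If $\tau_p<\infty$, then (9) shows that sustaining sequences have $\limsup\kappa\le1/(1+\tau)$. Equivalently, $\liminf m_n/n\ge\tau\tau_p$. It also shows that $m_n=Mn$ sustains sharing for large $n$ whenever $M>\tau\tau_p$. The set of sustaining levels is closed, so it has a least element, which is $(1+o(1))n\tau\tau_p$.

*Welfare under input noise.* Take a sustaining sequence, and pass to a subsequence with $\kappa\to\kappa_0\le1/(1+\tau)$. At $k=n$, put $\chi=cne/K$. In (6),
$$\beta=\frac1{\tau_p}\Big(\frac1{1+H_n}-\chi\Big),\qquad \|W\|^2=\frac{\chi^2nm}{(\tau+m)^2}=\frac{\chi^2(1-\phi)\kappa}{(1-\kappa)\tau_p}.$$
We have $nc\to1/g$ and $L\phi U\to\kappa_0/2$. Hence $n\chi\to\tau(2-\kappa_0)$ and $n(\alpha+\beta)\to1+\tau$. So (6) gives
$$n^2\Lambda\to(1+\tau)^2+\frac{\tau^2}{\tau_p}\Big[(1-\kappa_0)^2+\frac{\kappa_0(2-\kappa_0)^2}{1-\kappa_0}\Big]=C+\frac{\tau^2}{\tau_p}\cdot\frac{\kappa_0(2-\kappa_0)}{1-\kappa_0}.$$
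This limit is at least $C=\lim n^2\Lambda^{NS}$. It is strictly larger at the least sustaining noise level, where $\kappa_0=1/(1+\tau)$. This proves part 3. ∎

## Appendix B. Heterogeneous Signals

Let firm $i$ have noise variance $\tau_i\in(0,\infty)$. Define
$$g_i=\frac1{1+2\tau_i},\qquad H_J=\sum_{j\in J}\frac1{\tau_j}+\frac1{\tau_p},\qquad \overline G_J=\frac{|J|H_J}{H_J+|J|+1},\qquad v_i=\frac{(1+\tau_i)g_i^2}{(1+g_i+\overline G_{N\setminus\{i\}})^2}.$$

**Proposition B.1 (Optimal Sharing under Heterogeneous Signals).** *Let $n\ge2$ and $\tau_p\in(0,\infty]$.*

1. *The least loss among mechanisms that sustain sharing is the minimum of $\|\mu-X\|^2$ subject to*
$$\langle\mu-X-x_i,s_i\rangle=\langle\mu-X-x_i,x_i\rangle=0,\qquad \|x_i\|^2\ge v_i\qquad(i\in N).$$
*This is a semidefinite program in the joint covariance matrix of $(x_i)_{i\in N}$ and the signals, with the signal block fixed. Gaussian messages attain the minimum.*
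2. *Some mechanism sustains sharing with $\Lambda<\Lambda^{NS}$ if and only if $n\ge3$ or $\tau_p<\infty$. It can then be chosen so that every firm strictly prefers to join when the others do.*

*Proof.* The argument of A.2 applies with $\tau_j$ and $g_j$ for each outsider, with $H_J$ in place of $H_k$, and with $1+\sum_{j\notin J}g_j$ in place of $A_k$. Here $\hat s_J$ is the precision-weighted average of the pooled signals. The argument of A.3 likewise applies to full pooling, where $t=D=\nu=0$. Thus a departing firm $i$ earns at least $v_i$, and exactly $v_i$ if the others pool fully.

*Part 1.* Quantities and signals are orthogonal to $\theta-\mu$. So (1) and the bound just stated show that every sustaining mechanism satisfies the constraints. The feasible set is closed, and it is nonempty because sending no messages sustains sharing. It is bounded, since $\sum_i\|x_i\|^2=\langle\mu-X,X\rangle\le\|\mu\|^2/4$. Hence a minimizer exists.

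Given a minimizer, let the platform generate $(x_i)$ from the signals and independent Gaussian noise so as to have that covariance matrix. It sends $x_i$ to firm $i$ when all firms join, and pools fully otherwise. The equality constraints and joint Gaussianity give (1). The inequality constraints then show that sharing is sustained.

*Part 2.* Necessity is Proposition 4.1. For sufficiency, let $|J|=k\ge1$ and $H'=\sum_{j\in J}1/\tau_j$. Concavity of $h\mapsto h/(h+2)$ gives
$$\sum_{j\in J}g_j\le\frac{kH'}{H'+2k}\le\overline G_J,$$
and the last inequality is strict if $k\ge2$ or $\tau_p<\infty$.

Taking $J=N\setminus\{i\}$ shows that $v_i$ is strictly below firm $i$'s no-sharing profit, which is $(1+\tau_i)g_i^2/(1+\sum_jg_j)^2$. Taking $J=N$ shows that $\Lambda^{NS}\ge\mathcal L(\sum_jg_j)>\Lambda^{FB}$.

Let the platform pool fully whenever some firm stays out. When all firms join, let it pool fully with probability $\eta$ and send nothing otherwise, announcing which case has occurred. Profits and loss are then the corresponding averages. For small $\eta>0$, every firm $i$ earns more than $v_i$, and the loss is below $\Lambda^{NS}$. ∎
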